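# Distribution-Free Learning with Unknown Multiclass Links of Bounded Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proper composite loss may use any invertible link. For two classes a continuous invertible link is monotone, and efficient algorithms for linear models rely on this. For three or more classes it need not be monotone. We show that quantitative invertibility can replace monotonicity. Suppose the probabilities of $n$ classes are an unknown bi-Lipschitz function, of distortion at most $K$, of unknown linear scores of $d$ features. For fixed $n$ and $K$, and every feature distribution, we learn them to mean squared error $\varepsilon$ in time $\min\{(d/\varepsilon)^{O(\log 1/\varepsilon)},\,d^{O(\log d)}\mathrm{poly}(1/\varepsilon)\}$. Polynomial approximation gives only $d^{O(1/\sqrt\varepsilon)}$. For each link of finite distortion whose inverse has a $C^1$ extension, the algorithm runs in polynomial time and tolerates misspecification. For large $K$ and $\varepsilon<1/(32n)$, the exponent of $d$ is optimal among statistical query algorithms up to a factor $O(\log K\log(K/\varepsilon))$. If noisy sparse parities are as hard as conjectured, every algorithm needs time $d^{\Omega(K)}$, even for three classes and a known link.

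**Keywords:** Proper composite losses, Link functions, Multiclass probability estimation, Multi-index models, Distribution-free learning, Statistical queries

## 1. Introduction

A link lets a linear model predict probabilities. Williamson, Vernet and Reid (2016) write a multiclass loss as $\lambda\circ\psi^{-1}$, where $\lambda$ is proper and the link $\psi$ is invertible. They argue that $\lambda$ governs the statistical properties of the loss and $\psi$ the computational ones. Their analysis is pointwise, and they leave open how a loss interacts with a restricted hypothesis class.

We study the computational side of that question for linear predictors. If the class probabilities are $\psi^{-1}(Wx+b)$, what must $\psi$ satisfy for them to be learnable under an arbitrary distribution of $x$?

The usual answer is monotonicity. It comes for free when $n=2$, and canonical links have it for every $n$. Invertible maps of the plane, however, can twist. In complex notation, $v\mapsto v|v|^{\mathrm i\tau}$ changes distances by a factor of at most $1+\tau$, yet turns each ray infinitely often about the origin. No linear change of coordinates makes it monotone.

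We show that bounded distortion is enough. For a fixed number of classes and fixed distortion, every correctly specified model can be learned in quasi-polynomial time. The algorithm is not told the link, and it needs no condition on the features or the size of $W$. We also show that distortion has a price which appears only beyond two classes: it enters the exponent of the running time.

The proof does not approximate the link. A Lipschitz function can require degree $1/\sqrt\varepsilon$ for that. We show instead that degree $O(\log 1/\varepsilon)$ suffices to distinguish a bi-Lipschitz function from a constant, under any distribution on which its variance is at least $\varepsilon$. Since this holds for every distribution, it can be boosted.

### 1.1 Previous Work

Kalai (2004), Kalai and Sastry (2009) and Kakade et al. (2011) learn binary models with an unknown monotone Lipschitz link in polynomial time. Gollakota et al. (2023) give agnostic guarantees for monotone links. For several classes, a known inverse link that is the gradient of a convex function has a convex matching loss (Kivinen and Warmuth, 2001). Known strongly monotone links can be handled by variational inequalities (Juditsky and Nemirovski, 2019). Agarwal et al. (2014) and Lam et al. (2023) learn multiclass links built from gradients of convex functions.

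Without monotonicity one has a multi-index model. General algorithms for these assume Gaussian or log-concave features (Diakonikolas et al., 2025, 2026). The best distribution-free guarantee that we know for bi-Lipschitz links comes from uniform polynomial approximation and regression, as in Shalev-Shwartz et al. (2011) and Goel et al. (2017). Table 1 makes the comparison.

| Setting | Previous work | Present paper | Ref. |
|---|---|---|---|
| Bounded distortion | $d^{O(1/\sqrt\varepsilon)}$ | $(d/\varepsilon)^{O(\log1/\varepsilon)}$ and $d^{O(\log d)}\mathrm{poly}(1/\varepsilon)$ | §4.2 |
| Also features of norm $\le1$, weights of norm $\le B$ | $d\exp(\mathrm{poly}(B/\varepsilon))$ | $d\,(B/\varepsilon)^{O(\log1/\varepsilon)}$ | §4.2 |
| A fixed $C^1$ link of finite distortion | Exponent grows as $\varepsilon\to0$ | $\mathrm{poly}(d,1/\varepsilon)$ | §4.3 |

Table 1: Distribution-free running times without monotonicity, for fixed $n$ and $K$.

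Several of our tools are borrowed. Boosting by regression on level sets is due to Kalai (2004) and Globus-Harris et al. (2023). Concentrating a scalar by reweighting with its powers appears in Barak et al. (2017). Our use of ellipsoids is in the spirit of Dunagan and Vempala (2004). The shears in Lemma 9 follow the extension method of Mahabadi et al. (2018), and the orthogonality argument for statistical queries is that of Blum et al. (1994).

### 1.2 Outline

In §2 we define the problem. In §3 we prove the correlation inequality on which the main result rests. In §4 we give the algorithm and its guarantees, and in §5 the lower bounds. In §6 we summarise and say what remains open. Three proofs are deferred to the appendix.

## 2. Formal Setup

Norms are Euclidean. Let $\Delta^n$ be the probability simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$ and centre $\bar e$. The data are independent copies of $(X,Y)\in\mathbb R^d\times[n]$, and $p(x):=\mathbb E[e_Y\mid X=x]$. Throughout, $d,n,K\ge2$ and $0<\varepsilon\le1/4$.

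A *link* is a bijection $\psi$ from a subset of $\Delta^n$ onto a set $\mathcal V\subseteq\mathbb R^{n-1}$. We write $\sigma:=\psi^{-1}$. The link is *full* if its domain is all of $\Delta^n$. Our upper bounds allow any domain, and our lower bounds use full links.

**Definition 1** *A map $\sigma$ has distortion at most $K$ if, for some $a>0$ and all $v,v'$ in its domain,*
$$a\|v-v'\|\le\|\sigma(v)-\sigma(v')\|\le aK\|v-v'\|. \tag{1}$$
*A distribution is a $K$-model if there are an inverse link $\sigma$ of distortion at most $K$, a matrix $W$ and a vector $b$ such that, almost surely, $WX+b\in\mathcal V$ and $p(X)=\sigma(WX+b)$.*

In the upper bounds we rescale $\mathcal V$ so that $a=1$. It then has diameter at most $\sqrt2$. Extending $\sigma$ by continuity, we may take $\mathcal V$ to be compact. The softmax link has finite distortion on bounded sets of scores, but not on all of $\mathbb R^{n-1}$.

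The error of a predictor $h:\mathbb R^d\to\Delta^n$ is its excess square loss,
$$R(h):=\mathbb E\|h(X)-p(X)\|^2 .$$
This controls every proper loss $\lambda$ with values in $[0,1]^n$, because
$$p\cdot(\lambda(q)-\lambda(p))\le(p-q)\cdot(\lambda(q)-\lambda(p))\le\sqrt n\,\|p-q\|.$$
The predictor need not be a linear model. The *cost* of an algorithm counts samples and real arithmetic operations, including those needed to evaluate its output at a point.

## 3. Polynomials Detect Links of Bounded Distortion

The function $g$ below may rotate from one scale to the next, so its contributions from different scales can cancel. We construct a polynomial that first selects one scale, and then a ball at that scale on which the direction of $g$ is nearly constant.

For $\Lambda\ge2$ and $k\ge1$, let $G(k,\Lambda)$ be the least even integer $G$ such that
$$\Big(1+\frac1{40\Lambda}\Big)^{G/2}\ge24\,(72\Lambda)^k. \tag{2}$$
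Thus $G(k,\Lambda)=O(k\Lambda\log\Lambda)$.

**Proposition 2** *Let $\mu$ be a finite measure on a subset $Z$ of the unit ball of $\mathbb R^k$. Suppose $g:Z\to\mathbb R^n$ is $\Lambda$-Lipschitz and $\|g(z)\|\ge\|z\|$ on $Z$. Put $G=G(k,\Lambda)$ and*
$$M(t):=\int\|z\|^t\,\|g(z)\|\,d\mu .$$
*If $M(2)\ge2^{-L}M(1)>0$ for an integer $L\ge1$, then there is a real polynomial $P$ of degree at most $G(L+2)$, with $|P|\le1$ on the unit ball, such that*
$$\Big\|\int Pg\,d\mu\Big\|\ge2^{-GL(L+1)}M(2).$$

**Proof** *Selecting a scale.* For $0\le i\le L$ set
$$r_i:=\left(\frac{M(2+(i+1)G)}{M(2+iG)}\right)^{1/G}.$$
The function $\log M$ is non-increasing, and convex by Hölder's inequality. Hence
$$2^{-L}\le M(2)/M(1)\le r_0\le\dots\le r_L\le1,$$
and some $i<L$ has $r_{i+1}\le2r_i$. Put $r:=r_i$, $t:=2+(i+1)G$ and $u:=z/r$. Let $\nu$ be the probability measure proportional to $\|z\|^t\|g(z)\|\,d\mu$. By construction,
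$$\mathbb E_\nu\|u\|^{-G}=1,\qquad \mathbb E_\nu\|u\|^{G}\le2^G,\qquad M(t)\ge2^{-GL^2}M(2). \tag{3}$$
Markov's inequality gives $\nu(\frac12\le\|u\|\le4)\ge1-2^{1-G}\ge\frac12$.

*Selecting a ball.* Let $\rho:=1/(8\Lambda)$. A maximal $\rho$-separated set of points of $Z/r$ in this annulus has at most $(1+8/\rho)^k\le(72\Lambda)^k$ elements. So one of them, $u_1=z_1/r$, satisfies
$$\nu(s\le\rho)\ge\tfrac12(72\Lambda)^{-k},\qquad\text{where } s:=\|u-u_1\|. \tag{4}$$
When $s\le2\rho$,
$$\|g(z)-g(z_1)\|\le r/4\le\|z_1\|/2\le\|g(z_1)\|/2 .$$
With $\theta:=g(z_1)/\|g(z_1)\|$, it follows that
$$\theta\cdot g(z)\ge\tfrac12\|g(z)\|\qquad\text{whenever }s\le2\rho. \tag{5}$$

*Isolating the ball.* Let $T_j$ be the Chebyshev polynomial of degree $j$. It is bounded by $1$ on $[-1,1]$, satisfies $|T_j(y)|\le(2|y|)^j$ for $|y|\ge1$, and satisfies $T_j(1+\delta)\ge\frac12(1+\sqrt{2\delta})^j$ for $\delta\ge0$. Define the degree $G$ polynomial
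$$Q(u):=T_{G/2}\Big(1+\frac{4\rho^2-s^2}{100}\Big).$$
It is positive when $s\le2\rho$. When $s\le\rho$, (2) gives
$$Q\ge\tfrac12(1+\rho/5)^{G/2}\ge12(72\Lambda)^k .$$
When $s>2\rho$ we have $|Q|\le1+(s/7)^G$. By (3) and Minkowski's inequality, $\mathbb E_\nu s^G\le6^G$, so the integral of $|Q|$ over $\{s>2\rho\}$ is at most $2$. Together with (4) and (5), this yields
$$\mathbb E_\nu\Big[Q\,\frac{\theta\cdot g}{\|g\|}\Big]\ge3-2=1 .$$
Equivalently, $\theta\cdot\int\|z\|^tQ(z/r)\,g\,d\mu\ge M(t)$.

On the unit ball $s\le2^L+4$, so $|Q(z/r)|\le2^{GL}$. Take $P(z):=2^{-GL}\|z\|^tQ(z/r)$. Since $t$ is even, this is a polynomial of degree $t+G\le G(L+2)$. The last bound in (3) completes the proof. ∎

The degree must grow with both $\Lambda$ and the number of scales $L$.

**Proposition 3** *For $k=n=1$ and all $\Lambda\ge2$, $L\ge1$, there are $\mu$ and $g$ satisfying the hypotheses of Proposition 2 such that $\int Pg\,d\mu=0$ whenever $\deg P<m:=\lfloor(\Lambda-1)L/3\rfloor$.*

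**Proof** For $0\le j\le m$ put $z_j:=\big(\frac{\Lambda-1}{\Lambda+1}\big)^j$ and $g(z_j):=(-1)^jz_j$. Then $g$ is $\Lambda$-Lipschitz, and every $z_j\ge2^{-L}$, which gives the moment condition. The divided difference weights $w_j:=\prod_{i\ne j}(z_j-z_i)^{-1}$ have sign $(-1)^j$ and annihilate polynomials of degree below $m$. Take $\mu\{z_j\}:=|w_j|/z_j$. ∎

## 4. Learning Without Knowing the Link

### 4.1 Regression on Level Sets

We use the following result of Forster and Warmuth (2002); see also Mourtada et al. (2021). Let $\mathcal H$ be the span of $D$ given real functions, and let $(X,U)$ have any distribution with $|U|\le1$. From $N$ samples one can compute, by linear algebra, a predictor $\hat f$ with
$$\mathbb E(\hat f(X)-U)^2\le\inf_{f\in\mathcal H}\mathbb E(f(X)-U)^2+CD/N, \tag{6}$$
where $C$ is an absolute constant. No moment assumption on the functions is needed.

The algorithm has integer parameters $m,I\ge0$ and a parameter $\gamma\in(0,1)$. Let $\mathcal G$ consist of the points of $\Delta^n$ whose coordinates are multiples of $1/N_0$, where $N_0:=\lceil48\sqrt n/(\gamma\varepsilon)\rceil$. The algorithm keeps a predictor $h$ with values in $\mathcal G$, initially constant. We call its level sets *cells*. It repeats the following steps $T:=\lceil(2/\gamma)\ln(8/\varepsilon)\rceil$ times, always with fresh samples.

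1. For each $i\in\{0,\dots,I\}$, draw $2^i$ points $x_j$. Let $E_i$ be the set of $x$ for which $(1,x)=\sum_j\alpha_j(1,x_j)$ with $\sum_j\alpha_j^2\le1$, using only points $x_j$ in the cell of $x$.
2. Let $\mathcal H$ be spanned by the functions $\mathbf 1_A\,q$ and $\mathbf 1_{A\cap E_i}\,q$, where $A$ is a cell and $q$ is a monomial in $x$ of degree at most $m$.
3. Apply (6) to each coordinate of $e_Y$, with $N$ large enough that $nCD/N\le\gamma\varepsilon/16$.
4. Project the resulting prediction onto $\Delta^n$ and round it to $\mathcal G$. This is the new $h$.

The cost is polynomial in $d^m$, $2^I$ and $(n/(\gamma\varepsilon))^n$, for $m\ge1$. Define
$$V(h):=\mathbb E\big\|p(X)-\mathbb E[p(X)\mid h(X)]\big\|^2,\qquad R^*(h):=\inf_{f\in\mathcal H^n}\mathbb E\|f(X)-p(X)\|^2 .$$
Then $R^*(h)\le V(h)\le R(h)\le2$. The quantity $R^*(h)$ is random through step 1.

**Lemma 4** *Let $\beta\ge0$. Suppose that $\mathbb E R^*(h)\le V(h)-\gamma$ for every $\mathcal G$-valued $h$ with $V(h)\ge\beta$. Then the output $\hat h$ satisfies $\mathbb ER(\hat h)\le\beta+\varepsilon/2$.*

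**Proof** For every $h$,
$$\mathbb ER^*(h)\le(1-\gamma/2)R(h)+(\gamma/2)\beta .$$
If $V(h)\ge\beta$, this follows from the hypothesis and $R(h)\le2$. Otherwise $R^*(h)$ is at most both $R(h)$ and $\beta$.

Projection does not increase the error. Rounding moves a prediction by at most $\sqrt n/N_0$, so it adds at most $3\sqrt n/N_0\le\gamma\varepsilon/16$. Hence successive predictors satisfy
$$\mathbb ER(h_{t+1})-\beta\le(1-\gamma/2)\big(\mathbb ER(h_t)-\beta\big)+\gamma\varepsilon/8 .$$
After $T$ rounds, $\mathbb ER(h_T)-\beta\le2e^{-\gamma T/2}+\varepsilon/4\le\varepsilon/2$. ∎

### 4.2 Links of Bounded Distortion

Set $G:=G(n-1,2K)$ and $H:=4K^2\ln(8K/\sqrt\varepsilon)$, and let
$$L_1:=\big\lceil\log_2(23K^3/\sqrt\varepsilon)\big\rceil,\qquad L_2:=\big\lceil\log_2(200H^{3/2}\sqrt{d+1})\big\rceil,\qquad L:=\min\{L_1,L_2\}.$$
We run the algorithm with
$$m:=G(L+2),\qquad\gamma:=2^{-6GL^2}\varepsilon^3/512,\qquad I:=\big\lceil\log_2\big(2^{13}(d+1)|\mathcal G|H/\varepsilon^2\big)\big\rceil .$$
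These parameters depend only on $d,n,K$ and $\varepsilon$.

**Theorem 5** *For every $K$-model, the algorithm returns $\hat h$ with $\mathbb ER(\hat h)\le\varepsilon$. Its cost is*
$$d^{O(GL)}\big(2^{GL^2}/\varepsilon\big)^{O(n)},\qquad\text{where } G=O(nK\log K).$$
*For fixed $n$ and $K$ this is at most*
$$\min\big\{(d/\varepsilon)^{O(\log1/\varepsilon)},\ d^{O(\log d)}\,\mathrm{poly}(1/\varepsilon)\big\}.$$

The proof applies Proposition 2 inside each cell. Call a cell *good* if its probability is at least $\varepsilon/(8|\mathcal G|)$ and the conditional variance of $p(X)$ on it is at least $\varepsilon/8$.

**Lemma 6** *Consider a $K$-model and a good cell $A$ with conditional variance $\varsigma^2$. With probability at least $1/2$ over step 1, some $f\in\mathcal H^n$ satisfies*
$$\mathbb E\big[\|f(X)-p(X)\|^2\mid X\in A\big]\le\varsigma^2-2^{-6GL^2}\varepsilon^2/64 .$$

The proof is in Appendix A.1.

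**Proof (Theorem 5)** Suppose $V(h)\ge\varepsilon/2$. Conditional variances are at most $1$, and cells that are not good contribute at most $\varepsilon/4$ to $V(h)$. So the good cells have total probability at least $\varepsilon/4$. A member of $\mathcal H^n$ can be chosen separately on each cell, so Lemma 6 gives $\mathbb ER^*(h)\le V(h)-\gamma$. Apply Lemma 4 with $\beta=\varepsilon/2$.

The cost follows from the parameters. For fixed $n$ and $K$ we have $L_1=O(\log1/\varepsilon)$, which gives the first bound. The second follows from $L_2=O(\log d+\log\log1/\varepsilon)$ and $\exp(O((\log\log1/\varepsilon)^2))=O(1/\varepsilon)$. ∎

Under the norm bounds customary in the binary theory, the dependence on $d$ becomes linear.

**Theorem 7** *Fix $n$ and $K$, and let $B\ge2$ be known. Consider $K$-models with $a=1$ in (1), $\|X\|\le1$ and $\|W\|_{\rm op}\le B$. They can be learned to expected error $\varepsilon$ at cost $d\,(B/\varepsilon)^{O(\log1/\varepsilon)}$.*

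The proof is in Appendix A.2.

### 4.3 Smooth Links and Misspecification

Call an inverse link $\sigma$ *$(m,\eta)$-approximable* if some polynomial map $Q$ of degree at most $m$ satisfies
$$\|(\sigma-Q)(v)-(\sigma-Q)(v')\|\le\eta\,\|\sigma(v)-\sigma(v')\|\qquad\text{for all }v,v'\in\mathcal V. \tag{7}$$
Suppose $\sigma$ has finite distortion and extends to a $C^1$ map on $\mathbb R^{n-1}$. Then for every $\eta>0$ it is $(m,\eta)$-approximable for some $m$: approximate it in the $C^1$ norm on a ball containing $\mathcal V$, and use (1). This $m$ depends on neither $d$ nor $\varepsilon$.

**Theorem 8** *Let $m\ge1$ and $0<\eta\le1/2$, and let $(X,Y)$ have any distribution. Let $\mathrm{opt}$ be the infimum of $R(x\mapsto\sigma(Wx+b))$ over all $(m,\eta)$-approximable $\sigma$ and all $W,b$ with $WX+b\in\mathcal V$ almost surely. With degree $m$, $I=0$ and $\gamma=\varepsilon^2/30$, the algorithm has cost $d^{O(m)}(n/\varepsilon)^{O(n)}$ and achieves*
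$$\mathbb ER(\hat h)\le\frac{\mathrm{opt}}{1-\eta^2}+\varepsilon .$$

**Proof** Fix $h$ and a competitor $f=\sigma(WX+b)$. Work in $L^2$, and let $\Pi$ project onto the square-integrable members of $\mathcal H^n$. Obtain $r$, $s$ and $q$ from $p(X)$, $f$ and $Q(WX+b)$ by subtracting their conditional means given $h(X)$. Then
$$V(h)=\|r\|^2\le1,\qquad R^*(h)=\|r\|^2-\|\Pi r\|^2,\qquad \|r-s\|^2\le R(f).$$

A variance is half the expected squared distance between two independent copies. Applying (7) within each cell therefore gives $\|s-q\|\le\eta\|s\|$. Since $q\in\mathcal H^n$, we get $\|s-\Pi s\|\le\eta\|s\|$, and so $\langle r,s\rangle\le(\|\Pi r\|+\eta\|r\|)\|s\|$. Consequently
$$R(f)\ge\|r\|^2-(\|\Pi r\|+\eta\|r\|)^2\ge(1-\eta^2)V(h)-2\|\Pi r\| .$$
Take the infimum over $f$. If $V(h)\ge\beta:=\mathrm{opt}/(1-\eta^2)+\varepsilon/2$, then $\|\Pi r\|^2\ge(3\varepsilon/16)^2\ge\gamma$. Lemma 4 applies. ∎

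## 5. The Price of Distortion

With two classes and a full link, the algorithms cited in §1.1 have cost polynomial in $d$, $B$, $K$ and $1/\varepsilon$. We now show that three classes behave differently.

### 5.1 Completing a Partial Link

**Lemma 9** *Let $n\ge2k+1$ and $Z\subseteq\mathbb R^k$, and let $F:Z\to[-1,1]^k$ have distortion at most $\Lambda$. There is a full link of distortion at most $9\Lambda$ whose inverse satisfies*
$$\sigma(z,0)=\bar e+\frac1n\sum_{j=1}^kF_j(z)\,(e_{2j-1}-e_{2j})\qquad\text{for all }z\in Z. \tag{8}$$

**Proof** Write $F=\alpha F_0$, where $F_0$ is $1$-Lipschitz and its inverse $J$ is $\Lambda$-Lipschitz. By Kirszbraun's theorem, both extend to $\mathbb R^k$ with the same constants. For $z,u\in\mathbb R^k$ put
$$\Phi(z,u):=\Big(\frac{z-J(u+F_0(z))}{\Lambda},\ u+F_0(z)\Big),$$
and let $\Phi$ act as the identity on the remaining $n-1-2k$ coordinates. This map is $3$-Lipschitz. It is a bijection, since $\Phi(z,u)=(z',u')$ is solved by $z=\Lambda z'+J(u')$ and $u=u'-F_0(z)$. These formulas show that the inverse is $3\Lambda$-Lipschitz. On $Z$ we have $\Phi(z,0)=(0,F_0(z))$.

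Let $\iota$ be a linear isometry from $\mathbb R^{n-1}$ onto the vectors in $\mathbb R^n$ with coordinate sum zero, sending the $(k+j)$th basis vector to $(e_{2j-1}-e_{2j})/\sqrt2$ for $j\le k$. Restrict $\sigma:=\bar e+(\sqrt2\alpha/n)\,\iota\circ\Phi$ to the preimage of $\Delta^n$. ∎

### 5.2 Three Classes

In the *noisy $m$-sparse parity problem* one sees pairs $(x',y')$, with $x'$ uniform on $\{0,1\}^d$. Either $y'$ is an independent uniform sign, or it equals $(-1)^{\sum_{i\in S}x'_i}$ flipped with probability $1/4$, for an unknown set $S$ of size $m$. One must decide which. The known algorithms take time $d^{\Omega(m)}$ for fixed $m$ (see Valiant, 2015), and this is commonly conjectured to be necessary.

**Theorem 10** *For every $m\ge1$ there is a full three-class link of distortion at most $117m$ with the following property. Any algorithm that learns all linear models with this known link, to expected error $10^{-3}$ at cost $T$, yields an algorithm of cost $O(dT)$ that solves noisy $m$-sparse parity with probability at least $3/4$.*

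**Proof** Let $\theta:=1/(4m)$ and $\omega:=(1-\theta)/(1+\theta)$, and define $F(z):=\frac12(-\omega)^z$ on $\{0,\dots,m\}$. Then $\omega^m\ge\frac12$ and $1-\omega^2\ge16/(25m)$. The map $F$ is $1$-Lipschitz. Its values at points of opposite parity differ by at least $\frac12$. Along points of one parity it is monotone, with steps of at least $4/(25m)$. So its distortion is at most $13m$. Take the link given by Lemma 9.

Given $(x',y')$, form $X$ by overwriting each coordinate of $x'$ with $1$, independently with probability $\theta$. The conditional mean of $(-1)^{x_i'}$ is $1$ if $X_i=0$ and $-\omega$ if $X_i=1$. In the parity case, therefore,
$$\mathbb E[y'\mid X]=F\Big(\sum_{i\in S}X_i\Big).$$
Set $Y=3$ with probability $1/3$. Otherwise set $Y=1$ if $y'=1$ and $Y=2$ if $y'=-1$. By (8), this is a linear model with the chosen link, and $R(\bar e)=\frac29\mathbb EF^2\ge1/72$.

By Markov's inequality, the learner's square loss is then below that of $\bar e$ by at least $1/144$, with probability at least $0.85$. In the other case $Y$ is uniform and independent of $X$, so no predictor beats $\bar e$. Run the learner with its cost capped at $T$, and compare the two losses on a constant number of fresh samples. ∎

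### 5.3 Many Classes

A *statistical query* algorithm (Kearns, 1998) accesses the data only by submitting functions $\phi(x,y)\in[-1,1]$ and receiving $\mathbb E\phi(X,Y)$ to within a tolerance $\tau\le1$. For these algorithms we obtain an unconditional bound that also reflects the number of classes.

**Theorem 11** *There are absolute constants $c,K_0>0$ such that, for all $n\ge3$ and $K\ge K_0$, some full $n$-class link of distortion at most $K$ has the following property. If an algorithm making $q$ statistical queries of tolerance $\tau$ learns all linear models with this known link to expected error below $1/(32n)$, then*
$$(q+1)/\tau^2\ge d^{\,cnK}\qquad\text{for all sufficiently large } d.$$

The proof is in Appendix A.3. After rescaling, its instances satisfy the norm bounds of Theorem 7 with $B=O_{n,K}(\sqrt d)$. On such instances our algorithm can be run with statistical queries (Appendix A.2). So for fixed $n\ge3$, $K\ge K_0$ and $\varepsilon<1/(32n)$, with $B\le d$, the optimal statistical query exponent of $d$ lies between
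$$cnK\qquad\text{and}\qquad O\big(nK\log K\,\log(K/\varepsilon)\big).$$

## 6. Conclusions

The proper composite representation asks only that a link be invertible. A quantitative form of that requirement already makes linear models learnable, without convexity or monotonicity. The main contributions are as follows.

- For fixed $n$ and $K$, correctly specified models with an unknown link of distortion $K$ can be learned under every distribution in quasi-polynomial time (Theorems 5 and 7).
- For fixed $n$, each link of finite distortion whose inverse extends to a $C^1$ map admits polynomial-time learning. Under misspecification, any fixed approximation factor above one is attainable (Theorem 8).
- With three classes, the exponent must grow linearly in $K$ under the sparse parity conjecture. For statistical queries it must grow as $nK$ (Theorems 10 and 11).

Two questions remain open. We do not know whether polynomial time is possible for all links of a fixed distortion. Proposition 3 shows that the logarithm cannot be removed from Proposition 2, but it is not a computational lower bound. We also have no useful guarantee under misspecification for general links of bounded distortion, because the polynomial of Proposition 2 may concentrate on a very rare event.

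## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 6

Let $w$ be the probability of $A$. Expectations and probabilities over $X$ are conditional on $A$ unless stated otherwise. Put $\bar p:=\mathbb Ep(X)$, and let $v_0\in\mathcal V$ minimise $\|\sigma(v)-\bar p\|$. Define
$$z:=WX+b-v_0,\qquad g(z):=2\big(\sigma(v_0+z)-\bar p\big).$$
The function $g$ is $2K$-Lipschitz. By (1) and the choice of $v_0$,
$$\|z\|\le\|\sigma(v_0+z)-\sigma(v_0)\|\le\|g(z)\| .$$
Also $\|z\|\le\sqrt2$, $\mathbb E\|g\|^2=4\varsigma^2$ and $\varsigma^2\le\mathbb E\|p(X)-\sigma(v_0)\|^2$. Hence
$$\varsigma^2/K^2\le\mathbb E\|z\|^2\le4\varsigma^2. \tag{9}$$

*A sufficient condition.* Suppose that $E$ is $A$ or some $A\cap E_i$, and that for some $S\in(0,2]$,
$$\|z\|\le S\ \text{ almost surely on }E,\qquad\mathbb E\big[\|z\|^3\mathbf 1_E\big]\ge2^{2-L}S\varsigma^2. \tag{10}$$
Apply Proposition 2 to the law of $z/S$ restricted to $E$, and to the function $g/S$. Its hypothesis holds because $M(1)\le4\varsigma^2/S^2$ and $M(2)\ge2^{2-L}\varsigma^2/S^2$.

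We obtain $\varphi:=P(z/S)\mathbf 1_E\in\mathcal H$ with $|\varphi|\le1$ almost surely. The vector $\xi:=\mathbb E[\varphi\,(p(X)-\bar p)]$ satisfies
$$\|\xi\|\ge\frac S2\,2^{-GL(L+1)}M(2)\ge2^{-GL(L+1)-L}\varsigma^2\ge2^{-3GL^2}\varepsilon/8 .$$
The predictor $\bar p+\varphi\xi$ has conditional error at most $\varsigma^2-\|\xi\|^2$, as required. It remains to establish (10).

*The case $L=L_1$.* Take $E=A$ and $S=2$. By (9), $\mathbb E\|z\|^3\ge(\varsigma/K)^3$. Since $\varsigma^2\ge\varepsilon/8$, we have $2^{L_1}\ge8K^3/\varsigma$, and (10) follows.

*The case $L=L_2$.* Write $\kappa:=\mathbb E\|z\|^2=\int_0^22s\,\mathbb P(\|z\|\ge s)\,ds$. The range $s\le\sqrt{\kappa/2}$ contributes at most $\kappa/2$, and $\sqrt{\kappa/2}\ge\sqrt\varepsilon/(4K)$. So for some $s\le2$, the probability $\pi:=\mathbb P(\|z\|\ge s)$ satisfies
$$\pi s^2\ge\frac{\kappa}{4\ln(8K/\sqrt\varepsilon)}\ge\frac{\varsigma^2}{H}. \tag{11}$$
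In particular $\pi\ge\varepsilon/(32H)$. By the choice of $I$, there is $i\le I$ such that $N:=2^i$ obeys
$$16(d+1)\le Nw\pi\le32(d+1).$$
Take $E:=A\cap E_i$.

We first show that $E$ misses little of $A$. Among $N+1$ unconditional samples, take those in $A$ and form the matrix with rows $(1,x_j)$. Let $\Gamma$ be the orthogonal projection onto its column space. If $\Gamma_{jj}\le\frac12$, then
$$(1,x_j)=\sum_{l\ne j}\frac{\Gamma_{jl}}{1-\Gamma_{jj}}(1,x_l),$$
and the squared coefficients sum to $\Gamma_{jj}/(1-\Gamma_{jj})\le1$. Since $\operatorname{tr}\Gamma\le d+1$, at most $2(d+1)$ indices have $\Gamma_{jj}>\frac12$. By exchangeability, the unconditional probability of $A\setminus E$ has expectation at most $2(d+1)/(N+1)\le w\pi/8$. Thus, with probability at least $3/4$, the conditional probability of $A\setminus E$ is at most $\pi/2$.

Next, $z$ is linear in $(1,x)$. On $E$, the Cauchy–Schwarz inequality gives $\|z\|^2\le\sum_j\|z_j\|^2$, where the sum runs over the sampled points in $A$. By (9) and (11), this sum has expectation $Nw\kappa\le128(d+1)Hs^2$. With probability at least $3/4$ we may therefore take
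$$S:=\min\big\{2,\ s\sqrt{512(d+1)H}\big\}.$$
Both events hold with probability at least $1/2$. In that case
$$\mathbb E\big[\|z\|^3\mathbf 1_E\big]\ge\frac{\pi s^3}2\ge\frac{S\varsigma^2}{2H\sqrt{512(d+1)H}}\ge2^{2-L_2}S\varsigma^2,$$
which is (10). ∎

### A.2 Proof of Theorem 7

Use $L=L_1$ and omit step 1. For a polynomial $f(x)=\sum_j\langle A_j,x^{\otimes j}\rangle$ with symmetric tensors $A_j$, let $|f|_*$ be the sum of their Frobenius norms. This norm is submultiplicative. For degree at most $m$, it dominates the norm associated with the kernel $\sum_{j\le m}(x\cdot x')^j$.

In Appendix A.1 we have $\|b-v_0\|\le B+2$, so each coordinate of $z$ has $|z_j|_*\le3B$. The absolute values of the coefficients of $T_j$ sum to at most $3^j$, and $r\ge2^{-L}$ in Proposition 2. The formula for $P$ therefore gives $|P(z/2)|_*\le(nB)^{O(GL)}$.

Consequently all comparison functions used in Lemmas 4 and 6 lie in a ball of radius $\varrho:=|\mathcal G|^{1/2}(nB)^{O(GL)}$ for the kernel
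$$\mathbf 1[h(x)=h(x')]\sum_{j\le m}(x\cdot x')^j .$$
Define $R^*(h)$ using this ball, and replace (6) by averaged projected stochastic gradient descent on it. Gradients have norm $O(m\varrho)$, so $N$ steps give expected excess square loss $O(m\varrho^2/\sqrt N)$. The dimension enters only through inner products $x\cdot x'$. The proof of Theorem 5 now gives cost
$$d\,(nB)^{O(GL)}\big(2^{GL^2}/\varepsilon\big)^{O(n)},$$
which is the claimed bound.

One can instead work with explicit monomials and estimate each coordinate of each gradient by a statistical query, as in Feldman et al. (2017). For fixed $n,K,\varepsilon$, the number of queries and the inverse tolerance are then $(dB)^{O(GL)}$. ∎

### A.3 Proof of Theorem 11

*A code.* Let $k:=\lfloor(n-1)/2\rfloor\ge n/4$. There are an absolute constant $\delta\in(0,1)$, a subspace $\mathcal C\subseteq\mathbb F_2^k$ and vectors $a_1,\dots,a_k\in\mathbb F_2^k$ such that all of the following have Hamming weight at least $\delta k$:

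1. the nonzero elements of $\mathcal C$ and of $\mathcal C^\perp$;
2. the elements of each coset $a_j+\mathcal C^\perp$;
3. the vectors $(a_j\cdot u)_{j\le k}$, for nonzero $u\in\mathcal C$.

Indeed, choose $\mathcal C$ uniformly of dimension $\lfloor k/2\rfloor$, and the $a_j$ independently and uniformly. For small $\delta$, at most $2^{k/4}$ vectors have weight below $\delta k$. A union bound gives failure probability $O(k2^{-k/4})$. For the finitely many $k$ not covered, take $\mathcal C=\mathbb F_2^k$ and the standard basis, and decrease $\delta$.

*The link.* Let $M:=\lfloor\delta K/36\rfloor$, with $K_0$ large enough that $\delta M\ge4$. On the set $Z:=\{z\in\{0,\dots,M\}^k:z\bmod2\in\mathcal C\}$ define
$$F_j(z):=(-1)^{a_j\cdot z}\,\frac{M+z_j}{2M}.$$
If $z\equiv z'\pmod 2$, then $\|F(z)-F(z')\|=\|z-z'\|/(2M)$. Otherwise, properties 1 and 3 give
$$\sqrt{\delta k}\le\|z-z'\|\le M\sqrt k,\qquad\sqrt{\delta k}\le\|F(z)-F(z')\|\le2\sqrt k .$$
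So $F$ has distortion at most $4M/\delta$, and Lemma 9 gives a full link of distortion at most $K$.

*The distributions.* For each $S\subseteq[d]$ of size $kM$, fix a division into $k$ blocks of size $M$. Let $z_j(x)$ be the sum of $x$ over block $j$. Under $\mathbb P_S$, let $X$ be uniform on $\{x\in\{0,1\}^d:z(x)\in Z\}$, and let $p(X)$ be given by (8).

Let $\mathbb P_0$ be uniform on $\{0,1\}^d\times[n]$. The density of $\mathbb P_S$ with respect to $\mathbb P_0$ is
$$D_S(x,y)=n\,p_y(x)\sum_{u\in\mathcal C^\perp}(-1)^{u\cdot z(x)}\in[0,2^{k+1}],$$
where $p$ is extended to the whole cube by the same formula.

Put $\ell:=\lceil\delta kM/2\rceil$. By properties 1 and 2, each $D_S(\cdot,y)-1$ is a combination of parities of subsets of $S$ of size at least $\delta kM-1\ge\ell$. Each $S$ shares $\ell$ or more elements with only $O(d^{kM-\ell})$ sets of its size. A greedy choice therefore gives $\Omega(d^\ell)$ sets whose pairwise intersections are smaller than $\ell$, with constants depending on $n$ and $K$. For these sets the functions $D_S-1$ are orthogonal in $L^2(\mathbb P_0)$.

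*The queries.* Put $\tau':=\min\{\tau,1/(32n)\}$. By Bessel's inequality, a query $\phi$ has $|\mathbb E_S\phi-\mathbb E_0\phi|>\tau'$ for at most $4^{k+1}/\tau'^2$ of the sets. Consider the oracle that answers $\mathbb E_0\phi$ whenever this is within tolerance. Fix the algorithm's randomness, and let $h$ be its output when all answers are those of $\mathbb P_0$. Add the query
$$\phi(x,y):=\tfrac12\big(\|h(x)-e_y\|^2-\|\bar e-e_y\|^2\big).$$
Then $\mathbb E_0\phi\ge0$. Under $\mathbb P_S$ we have $2\mathbb E_S\phi=R(h)-R(\bar e)$ and $R(\bar e)\ge k/(2n^2)\ge1/(8n)$.

So for all but $(q+1)4^{k+1}/\tau'^2$ sets $S$, the algorithm outputs $h$, and $R(h)\ge1/(16n)$. If the exceptions make up at most half of the family, averaging over $S$ and the randomness gives an instance with expected error at least $1/(32n)$. Hence $(q+1)/\tau^2=\Omega(d^\ell)$. Since $\ell$ is at least an absolute constant times $nK$, the theorem follows. ∎
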